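\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exap}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Clean Similar Sublattices for Wyner-Ziv Coding:
$D_4$, $E_8$ and the Leech Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sublattice is clean if each of its cosets has a unique shortest
vector. Clean similar sublattices are used to design Wyner-Ziv codes,
and this paper studies how far that design extends to better lattices.
For an even unimodular lattice of dimension $n$, we bound the rate of
a clean similar pair in terms of the theta series. In particular, the
rate is at most $(1+o(1))\log_2\ln n$ bits per sample. We then solve
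the problem exactly for three lattices. A proper clean similar
sublattice of $D_4$ of index $c^2$ exists if and only if $c=7$ or
every prime factor of $c$ is $1$ modulo $4$. Up to automorphisms,
$E_8$ has exactly one proper clean similar sublattice, and its index
is $7^4$. The Leech lattice has none. The results for $D_4$ and $E_8$
answer a question of Conway, Rains and Sloane from 1999.
\end{abstract}

\begin{IEEEkeywords}
Clean sublattices, even unimodular lattices, nested lattices, theta
series, Wyner-Ziv coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} sensor can save rate when its receiver already holds
a correlated measurement. Nested lattices realize this saving: the
sensor quantizes to a fine lattice and reports only the coset modulo a
coarse lattice \cite{zamir02}. A convenient coarse lattice is a scaled
and rotated copy of the fine one, because one nearest-point algorithm
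then serves for both. Designers often ask in addition that the pair be
\emph{clean}, so that no fine point lies on the boundary of a coarse
Voronoi cell. This condition is used in Wyner-Ziv coding
\cite{liu06,ling} and in multiple-description coding \cite{diggavi02}.

Conway, Rains and Sloane \cite{conway99} determined the clean similar
sublattices of $\Z^2$ and $A_2$, and asked for the corresponding result
for $D_4$ and $E_8$. Diggavi, Sloane and Vaishampayan \cite{diggavi02}
treated $\Z^{4l}$. They also constructed clean similar sublattices of
$D_4$ of index $c^2$ when $c$ is $7$ or a product of primes congruent to
$1$ modulo $4$. Ling, Gao and Belfiore \cite{ling} built Wyner-Ziv codes
from clean similar sublattices of $\Z^4$ and $\Z^8$. Their theta-series
analysis, however, concentrates on even unimodular lattices, and their
best simulated codes use $E_8$ and the Leech lattice $\Lambda_{24}$,
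with sublattices that need not be clean. It is natural to ask whether
the two ingredients can be combined.

We show that there is very little room to do so. Our first contribution
is an upper bound on the rate of a clean similar pair, valid for every
even unimodular lattice. It grows only like $\log\log n$, and it
becomes more restrictive as the theta series improves in the sense of
\cite{ling}. Our second contribution is the exact solution for $D_4$,
$E_8$ and $\Lambda_{24}$, shown in Table~\ref{tab}. For $D_4$, the new
parts are the necessity of the condition in \cite{diggavi02} and a
criterion for an individual sublattice to be clean. No computer search
is used.

\begin{table}[h]
\centering
\caption{Proper clean similar sublattices. The index is $c^{n/2}$ and
the rate is $\frac12\log_2c$.}\label{tab}
\begin{tabular}{|c|c|l|c|}
\hline
Lattice & Granular gain & Possible values of $c>1$ & Source\\
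\hline
$\Z^{4l}$ & 0 dB & all odd integers & \cite{diggavi02}\\
$A_2$ & 0.17 dB & products of primes $\equiv1\pmod3$ & \cite{conway99}\\
$D_4$ & 0.37 dB & $7$, and products of primes $\equiv1\pmod4$ &
Theorem~\ref{th:D4}\\
$E_8$ & 0.65 dB & $7$ only & Theorem~\ref{th:E8}\\
$\Lambda_{24}$ & 1.03 dB & none & Theorem~\ref{th:Leech}\\
\hline
\end{tabular}
\end{table}

Thus the clean design can use $D_4$ at arbitrarily high rates, $E_8$
only at $\frac12\log_27\approx1.404$ bits per sample, and
$\Lambda_{24}$ at no positive rate. These are statements about the
existence of clean pairs. They do not limit the distortion performance
of pairs that are not clean.

\section{Preliminaries}

\subsection{Lattices and Similar Sublattices}

The \emph{norm} of a vector is its squared length, and a \emph{root} is
a vector of norm $2$. For a lattice $K$, we write $K^*$ for its dual,
$\det K$ for its Gram determinant and $\rho(K)$ for its covering
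radius. A lattice vector is \emph{primitive} if it is not a proper
integer multiple of another one. Standard facts about particular
lattices are taken from \cite{splag}.

Throughout, the fine lattice $\Lambda\subset\mathbb R^n$ is even, with
minimal norm $\mu$. The coarse lattice is
$\Lambda_C=\sigma\Lambda\subset\Lambda$, where $\sigma^T\sigma=cI$ and
$c>1$. Its index is $c^{n/2}$. Since $c$ is rational and $c^n$ is an
integer, $c$ is an integer. The minimal norm of $\Lambda_C$ is
$\nu=c\mu$, and $w$ always denotes a minimal vector of $\Lambda_C$.

We use two classical inequalities. The first is Blichfeldt's. If
$v_0,\dots,v_j$ have mutual squared distances at least $\nu$, then for
every point $p$,
\begin{equation}\label{eq:blich}
\sum_{i}\|p-v_i\|^2\ge\frac1{j+1}\sum_{i<i'}\|v_i-v_{i'}\|^2
\ge\frac{j\nu}2 .
\end{equation}
Equality throughout requires $p$ to be the center of a regular simplex
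with vertices $v_i$. The second is Hermite's inequality with its sharp
constants. A lattice $K$ of rank $i$ and minimal norm $\lambda$ satisfies
\begin{equation}\label{eq:herm}
\lambda^i\le H_i\det K,\qquad
(H_1,\dots,H_6)=(1,\tfrac43,2,4,8,\tfrac{64}3).
\end{equation}

\subsection{The Coding Scheme and Ties}

In the scheme of \cite{liu06,ling}, the source is quantized to a point
$x\in\Lambda$. The encoder sends the index of a \emph{leader} of
$x+\Lambda_C$, that is, of a shortest vector in this coset. The decoder
finds the point of the coset nearest to its side information. The rate
is $R=\frac12\log_2c$ bits per sample.

Call $x\in\Lambda$ a \emph{tie} if it has more than one nearest point
in $\Lambda_C$. The sublattice is \emph{clean} if there are no ties, or
equivalently if every coset has a unique leader.

\begin{lemma}\label{lem:tie}
Let $x\in\Lambda$ be at squared distance $m$ from each of $j\ge2$
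points of $\Lambda_C$. If $(j+1)m-2\le j\nu/2$, then $x$ is a tie.
\end{lemma}

\begin{proof}
Otherwise another point of $\Lambda_C$ is strictly closer to $x$. Its
squared distance is at most $m-2$, since $\Lambda$ is even. Equality
must then hold in \eqref{eq:blich}. This is impossible, because the
$j+1$ distances are not all equal.
\end{proof}

\begin{lemma}\label{lem:prim}
If $\Lambda_C$ is clean, then $c$ is odd. If moreover $\Lambda$ is
$D_4$, $E_8$ or $\Lambda_{24}$, then every minimal vector $w$ of
$\Lambda_C$ is primitive in $\Lambda$.
\end{lemma}

\begin{proof}
If the index is even, some coset has order two, and its leaders come in
pairs $\pm x$. So $c$ is odd.

Each of the three lattices has an automorphism $\omega$ with
$\omega^2+\omega+1=0$. The map $\theta=1+2\omega$ is skew-symmetric and
multiplies norms by $3$. Suppose $w=gw_0$ with $w_0\in\Lambda$ and
$g>1$. Then $g$ is odd, because $8\nmid\nu$. Hence
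$x=(w+\theta w_0)/2$ lies in $\Lambda$. Its squared distance from both
$0$ and $w$ is $(g^2+3)\nu/(4g^2)\le\nu/3$, so it is a tie by
Lemma~\ref{lem:tie}.
\end{proof}

\subsection{Theta Series and Unimodular Lattices}

The theta series of $K$ is
$\Theta_K(\tau)=\sum_{v\in K}e^{-\pi\tau\|v\|^2}$. By Poisson summation,
the same sum over a translate of $K$ is at most $\Theta_K(\tau)$. The
following tail bound is a standard consequence, going back to
Banaszczyk \cite{ban}; see also \cite{mr}.

\begin{lemma}\label{lem:gauss}
Let $K$ span a subspace $W$, and let $y_0\in W$ and $t>0$. Draw $y$ from
$y_0+K$ with probability proportional to $e^{-\pi\|y\|^2/t}$. For
$b\ne0$ and $h>0$,
\[
\Pr\{\ip yb\ge h\}\le\Gamma e^{-\pi h^2/(t\|b\|^2)},\qquad
\Gamma=\frac{\Theta_{K^*}(t)}
{\sum_{k\in K^*}\cos(2\pi\ip k{y_0})\,e^{-\pi t\|k\|^2}} .
\]
The denominator of $\Gamma$ is positive.
\end{lemma}

\begin{proof}
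By Poisson summation, $\Gamma$ is the ratio of the Gaussian masses of
$K$ and $y_0+K$. Put $s=hb/\|b\|^2$. If $\ip yb\ge h$, then
$\|y\|^2\ge\|s\|^2+\|y-s\|^2$. Now sum over $y$, and bound the mass of
$y_0-s+K$ by that of $K$.
\end{proof}

Suppose that $\Lambda$ is unimodular, that is, $\Lambda=\Lambda^*$. Let
$W$ be spanned by lattice vectors and put $K=\Lambda\cap W$. Then $K^*$
is the orthogonal projection of $\Lambda$ on $W$, and
$[K^*:K]=\det K=\det(\Lambda\cap W^\perp)$. Unimodularity also gives
$\sigma^T\Lambda\subset\Lambda$, and therefore
$c\Lambda=\sigma\sigma^T\Lambda\subset\Lambda_C$.

\section{Analysis of the Rate of Clean Pairs}

In this section $\Lambda$ is even unimodular. We look for a tie on the
hyperplane that bisects $0$ and $w$. The fine points on this hyperplane
need not become dense relative to $\|w\|$ as $c$ grows, since they can
lie in widely spaced layers. We therefore choose a layer first, and
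then search within it.

\subsection{Choice of a Layer}

Let $P$ be the orthogonal projection on $w^\perp$. Choose $a\in\Lambda$
such that $k=Pa$ is a shortest nonzero vector of $P\Lambda$, and put
\[
\Delta=\nu\|k\|^2=\nu\|a\|^2-\ip aw^2,\qquad
W=\{w,a\}^\perp,\qquad K=\Lambda\cap W .
\]
Then $\Delta$ is a positive integer congruent to $0$ or $3$ modulo $4$.
We have $\det K\le\Delta$, with equality if $w$ is primitive. Let
$\epsilon\in\{0,1\}$ be the parity of $\Delta$, which is also that of
$\ip aw$.

\begin{lemma}\label{lem:layer}
Let $z=w/2+\epsilon k/(2\|k\|^2)$. Then $z+W$ meets $\Lambda$, and
\begin{equation}\label{eq:z}
\|z\|^2=\|z-w\|^2=\frac\nu4\Bigl(1+\frac\epsilon\Delta\Bigr).
\end{equation}
If $\Delta=3$, then $z$ is the center of an equilateral triangle
$0,w,w'$ with $w'\in\Lambda_C\cap W^\perp$.
\end{lemma}

\begin{proof}
Write $w=gw_0$ with $w_0$ primitive. The pair $w_0,a$ extends to a basis
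of $\Lambda$. By unimodularity, some $x\in\Lambda$ has
$\ip x{w_0}=g\|w_0\|^2/2$ and $\ip xa=(\ip aw+\epsilon)/2$. Then
$x-w/2$ is orthogonal to $w$ and has inner product $\epsilon/2$ with
$k$. Hence $x\in z+W$. Formula \eqref{eq:z} is immediate.

If $\Delta=3$, then $w$ and $a$ generate a copy of $A_2$, so $\nu=2c$.
Put $w'=w/2+ck=ca-\frac12(\ip aw-1)w$. This vector lies in $\Lambda_C$
because $c\Lambda\subset\Lambda_C$. It satisfies $\|w'\|^2=2c$,
$\ip w{w'}=c$ and $z=(w+w')/3$.
\end{proof}

\subsection{A Theta-Series Bound}

\begin{theorem}[Upper Bound on the Rate]\label{th:gen}
Let $\Lambda$ be an even unimodular lattice of dimension $n$, and let
$\tau>0$ satisfy $\Theta_\Lambda(\tau)\le4/3$. If $\Lambda$ has a clean
similar sublattice of rate $R>0$, then
\begin{equation}\label{eq:rate}
2^R<150\,(R+4)\,\tau .
\end{equation}
The choice $\tau=\ln n$ is always admissible. Hence
$R\le(1+o(1))\log_2\ln n$, uniformly in $\Lambda$.
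\end{theorem}

\begin{proof}
Suppose that \eqref{eq:rate} fails. Since $2^R=\sqrt c$, we have
$\sqrt c\ge208\,\tau\ln(9\sqrt c)$. Put $t=c/(400\tau)$, so that
$t-\tau\ge c/(800\tau)$. Draw $x=z+y$ from $\Lambda\cap(z+W)$, with $y$
distributed as in Lemma~\ref{lem:gauss}.

We first show that $\Gamma<3$. Let $\ell$ be the minimal norm of $K^*$.
A minimal vector of $K^*$ lifts to a vector of $P\Lambda$ of norm at
most $\ell+\|k\|^2/4$. By the choice of $k$, this gives
$\Delta\le4\nu\ell/3$. Also, $\Delta\ell$ is the determinant of a
sublattice of $\Lambda$ of rank $3$, so $\Delta\ell\ge\mu^3/2$ by
\eqref{eq:herm}. Together these give
$\ell\ge\ell_0:=\mu\sqrt{3/(8c)}$. Moreover,
\[
\pi(t-\tau)\ell_0\ge\frac{\mu\sqrt c}{416\,\tau}
\ge\frac\mu2\ln(9\sqrt c)\ge\ln\frac{9\mu^2\sqrt c}4>1 .
\]
Since $K^*$ is a union of at most $\Delta$ translates of
$K\subset\Lambda$, we have $\Theta_{K^*}(\tau)\le4\Delta/3$. Therefore
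\[
\Theta_{K^*}(t)-1\le\tfrac{16}9\nu\ell\,e^{-\pi(t-\tau)\ell}
\le\tfrac{16}9\nu\ell_0\,e^{-\pi(t-\tau)\ell_0}
\le\tfrac{64}{81}\sqrt{3/8}<\tfrac12 ,
\]
which implies $\Gamma<3$.

Let $S=\{0,w\}$ if $\Delta>3$, and $S=\{0,w,w'\}$ if $\Delta=3$. The
point $x$ is equidistant from the points of $S$. Take
$v\in\Lambda_C\setminus S$. If $\Delta>3$, then $\|z\|^2\le2\nu/7$, and
\eqref{eq:blich} gives $\|z-v\|^2\ge3\nu/7$. If $\Delta=3$, then
$\|z\|^2=\nu/3$, and \eqref{eq:blich} gives $\|z-v\|^2\ge\nu/2$. In both
cases $\|z-v\|^2\ge\frac32\|z\|^2$, so
\[
\|z-v\|^2-\|z\|^2\ge\frac{\|z-v\|-\|z\|}{\|z-v\|+\|z\|}\,\|v\|^2
\ge\frac{\|v\|^2}{10}.
\]
Thus $v$ can be closer to $x$ than $0$ is only if
$\ip yv\ge\|v\|^2/20$. By Lemma~\ref{lem:gauss}, the probability that
this happens for some $v$ is at most
\[
\Gamma\sum_{v\in\Lambda_C\setminus\{0\}}e^{-\pi\|v\|^2/(400t)}
=\Gamma\,(\Theta_\Lambda(\tau)-1)<1 .
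\]
So some $x$ is a tie, a contradiction.

Finally, an integral lattice of dimension $n$ has at most
$2\binom{n+2j-2}{2j-1}\le2n^{2j-1}$ vectors of norm $j\ge1$ \cite{rs}.
As $n\ge8$, we get
$\Theta_\Lambda(\ln n)-1\le\frac2n\sum_{j\ge2}n^{-(\pi-2)j}<\frac13$.
\end{proof}

\begin{rem}
The design criterion of \cite{ling} favors lattices for which
$|\Theta'_\Lambda|$ is small. For an even lattice,
$\Theta_\Lambda(\tau)-1\le|\Theta_\Lambda'(\tau)|/(2\pi)$. So
\eqref{eq:rate} holds for every $\tau$ with
$|\Theta'_\Lambda(\tau)|\le2$.
\end{rem}

\begin{exap}
By the Siegel-Weil formula, the mass-weighted average of
$\Theta_\Lambda(\tau)$ over even unimodular lattices is
$\frac12\sum_{\gcd(p,q)=1}(p\tau\sqrt{-1}+q)^{-n/2}$. For $\tau=3/2$ it
tends to $1$ as $n\to\infty$. By Markov's inequality and
\eqref{eq:rate}, a fraction $1-o(1)$ of these lattices, by mass, have no
clean similar sublattice of rate $R\ge12$.
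\end{exap}

\begin{rem}
The examples $\Z^{4l}$ and $D_4$ show that neither evenness nor
unimodularity can be dropped. The obstruction is arithmetic. For a
generic real Gram matrix, only opposite vectors have equal norms, and
then every sublattice of odd index is clean.
\end{rem}

\section{Code Design in Dimensions 4, 8 and 24}

We now determine all clean similar pairs for the three lattices. Each
of them has similar sublattices for every integer $c$
\cite[Theorem~3]{conway99}.

\subsection{The Lattice $D_4$}

\begin{theorem}[Clean Sublattices of $D_4$]\label{th:D4}
A proper similar sublattice of $D_4$, of index $c^2$, is clean if and
only if one of the following holds:
\begin{enumerate}
\item $c=7$;
\item $c$ is odd, and each minimal vector of the sublattice has the form
$\alpha r+\beta r'$, where $r,r'$ are orthogonal roots of $D_4$ and
$\alpha,\beta$ are coprime integers.
\end{enumerate}
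Such a sublattice exists if and only if $c=7$ or every prime factor of
$c$ is $1$ modulo $4$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prim}, cleanliness implies that $c$ is odd and that
every minimal vector $w$ is primitive. Each of the two conditions
implies this as well, so we assume it. The facets of the coarse Voronoi
cell correspond to the minimal vectors. We show that the facet of $w$
contains no fine point if and only if $c=7$ or $w=\alpha r+\beta r'$.

\emph{Reduction to three dimensions.} Rescale and rotate so that the
coarse lattice is the Hurwitz order
$\mathcal H=\Z^4\cup(\Z+\frac12)^4$ and $w=(1,0,0,0)$. The fine lattice
$L$ is then congruent to $\mathcal H/\sqrt c$, and has cell volume
$1/(2c^2)$. The facet is the octahedron $x_0=\frac12$,
$|x_1|+|x_2|+|x_3|\le\frac12$.

Let $M=L\cap w^\perp\supset\Z^3$. The map $x\mapsto2cx_0$ sends $L$ onto
$g\Z$ for some $g\mid c$. As $2D_4^*\subset D_4$, we have $2w/g\in L$.
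Since $g$ is odd and $w$ is primitive, $g=1$. It follows that $M$ has
cell volume $1/c$, so $[M:\Z^3]=c$. Inner products in $M$ lie in
$\frac1{2c}\Z\cap\frac1{c^2}\Z=\frac1c\Z$, so $\sqrt c\,M$ is integral.

The fine points with $x_0=\frac12$ form the set
$(\frac12,\frac12,\frac12,\frac12)+M$. Hence the facet contains a fine
point if and only if some $p\in M$ has
\[
\wt(p):=\sum_{i=1}^3\operatorname{dist}(p_i,\Z)\ge1 .
\]

\emph{Sufficiency.} Let $c=7$ and $p\in M\setminus\Z^3$. The squares of
the coordinates of $7p$ sum to zero modulo $7$, so they are $1,2,4$
modulo $7$ in some order. Thus $\wt(p)=6/7$.

Next let $w=\alpha r+\beta r'$. In $D_4$, the orthogonal complement of
two orthogonal roots is generated by two orthogonal roots. So $M$
contains two orthogonal vectors of norm $1/c$. Their cross product,
divided by the cell volume of $M$, is a unit vector of
$M^*\subset\Z^3$. Hence one coordinate is integral on $M$. The other two
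contribute less than $\frac12$ each to $\wt$, because $c$ is odd.

\emph{Necessity.} Suppose that $\wt<1$ on $M$, and put
$\phi_i=2\pi p_i$. Three angles in $[0,\pi]$ with sum $2\pi$ are the
angles between three planar unit vectors, so their cosines have sum at
least $-3/2$. By monotonicity of the cosine, $3+2\sum_i\cos\phi_i>0$ on
$M$. Let $F=\prod_i(1-\cos\phi_i)$ and consider
\[
G=\Bigl(3+2\sum_i\cos\phi_i\Bigr)F
=\sum_i(\cos\phi_i-\cos2\phi_i)\prod_{j\ne i}(1-\cos\phi_j).
\]
The average of $F$ or $G$ over $M/\Z^3$ is the sum of its Fourier
coefficients on $M^*$. Up to signs and permutations, the positive
coefficients of $G$ and the negative coefficients of $F$ occur only at
\[
k=(1,0,0),\qquad(1,1,1),\qquad(2,-1,0).
\]
If $M^*$ contained no such vector, the average of $G$ would be at most
$0$ and that of $F$ at least $1$. This contradicts the positivity above.
So we may assume that $M^*$ contains one of these three vectors $k$.

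Let $M_1=M\cap k^\perp$. Then $M=M_1+\Z^3$, so $\sqrt c\,M_1$ is an
integral planar lattice of determinant $\|k\|^2$. A quarter turn
followed by scaling by $\|k\|$ maps the dual of such a lattice onto the
lattice. Hence $M_1$ is a module over $\Z[\sqrt{-\|k\|^2}]$.

If $k=(1,0,0)$, then $\sqrt c\,M_1\cong\Z^2$. So $w$ is orthogonal to two
orthogonal minimal vectors of $L$, and it has the required form.

If $k=(1,1,1)$, then $M_1$ contains $A_2$ with odd index $c$. Therefore
$M_1=\xi^{-1}A_2$ for an Eisenstein integer $\xi$ with $|\xi|^2=c$, and
$\rho(M_1)^2=2/(3c)$. The plane $\sum_ip_i=1$ meets $M$ in a translate of
$M_1$. On the triangle $0\le p_i\le\frac12$ in this plane, $\wt=1$. Its
squared inradius is $1/24$, so $c<16$, and $c\in\{3,7,9,13\}$. If
$3\mid c$, then $(1,1,1)/3\in M$. If $c=13$, then a permutation of
$(2,6,5)/13$ lies in $M$. Both have weight $1$, so $c=7$.

If $k=(2,-1,0)$, identify $(s,2s,s')$ with $s'+s\sqrt{-5}$. Then $M_1$ is
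the inverse of an ideal of norm $c$ in $\Z[\sqrt{-5}]$. The two integral
planar lattices of determinant $5$ have squared covering radii $3/2$ and
$9/10$, so $\rho(M_1)^2\le3/(2c)$. By concavity, $\wt\ge1$ on the kite
with vertices
\[
(s,s')=(\tfrac16,\tfrac12),\ (\tfrac14,\tfrac14),\
(\tfrac12,\tfrac12),\ (\tfrac14,\tfrac34).
\]
Its squared inradius is $5/(\sqrt{14}+\sqrt{54})^2>5/123$, so $c<37$. An
odd ideal norm with $1<c<37$ is a multiple of $3$ or one of
$5,7,23,25,29,35$. Up to the sign of the last coordinate, $M$ contains
the following points of weight at least $1$:
\[
\begin{array}{c|ccccc}
c&3\mid c&23&25&29&35\\ \hline
p&\frac{(1,2,1)}3&\frac{(7,14,10)}{23}&\frac{(2,4,2)}5&
\frac{(8,16,12)}{29}&\frac{(9,18,15)}{35}
\end{array}
\]
If $c=5$, then $(0,0,1)\in M^*$, which is the first case. Only $c=7$
remains, and the criterion is proved.

Under condition 2), $c=\alpha^2+\beta^2$ is odd with $\alpha,\beta$
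coprime. Such a representation exists exactly when all prime factors of
$c$ are $1$ modulo $4$. Given one, the sublattice
$(\alpha+\beta\mathrm i)\mathcal H$ of $\mathcal H$ satisfies
condition 2).
\end{proof}

\subsection{The Gosset Lattice}

Here the layer of Lemma~\ref{lem:layer} has rank six, and a bound on its
covering radius is enough.

\begin{lemma}\label{lem:cov}
An even lattice $K$ of rank $6$ satisfies
$4\rho(K)^2\le(\det K+29)/4$.
\end{lemma}

\begin{proof}
Let $(e_0,\dots,e_5)=(1,2,3,4,4,4)$. By \eqref{eq:herm}, an even lattice
of rank $i$ has determinant at least $e_i$. We show by induction that an
even lattice of rank $i\le6$ and determinant $d$ has
$4\rho^2\le d/e_{i-1}+b_i$, where $b_1=0$.

Let $e\ge e_{i-1}$ be the determinant of the section orthogonal to a
minimal vector of the dual. That vector has norm $e/d$, so
\eqref{eq:herm} gives $d/e\ge(e/H_i)^{1/(i-1)}$. The layers parallel to
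the section have squared spacing $d/e$. Rounding to the nearest layer
gives $4\rho^2\le d/e+e/e_{i-2}+b_{i-1}$. Hence
\[
4\rho^2-\frac d{e_{i-1}}-b_{i-1}\le
\frac e{e_{i-2}}-\Bigl(\frac e{e_{i-1}}-1\Bigr)
\Bigl(\frac e{H_i}\Bigr)^{1/(i-1)} .
\]
The right side is concave in $e$. For $i=2,\dots,6$, its maximum over
the integers $e\ge e_{i-1}$ is attained at $e=2,4,7,6,12$, and is at most
$2$, $1.53$, $1.44$, $1.04$, $1.22$, respectively. So we may take
$b_6=7.23<29/4$.
\end{proof}

\begin{theorem}[Clean Sublattices of $E_8$]\label{th:E8}
The proper clean similar sublattices of $E_8$ are exactly the lattices
$(3+2\omega)E_8$, where $\omega$ is an automorphism of $E_8$ with
$\omega^2+\omega+1=0$. They have index $7^4$ and form one orbit under
the automorphism group.
\end{theorem}

\begin{proof}
We use the fact that two roots are congruent modulo $2E_8$ only if they
are equal or opposite.

\emph{These sublattices are clean.} Let $\sigma=2+\theta$, where
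$\theta=1+2\omega$. Then $c=7$. Each minimal vector $w=\sigma r$
satisfies $w\equiv r\pmod{2E_8}$ and $\ip wr=4$. Suppose that two
distinct vectors $x,x'$ of norm at most $4$ lie in one coset. Then
$\|x-x'\|^2\le16$, so $x-x'$ is a minimal vector $w=\sigma r$. The vector
$x+x'$ is congruent to $r$, and its norm is
$2\|x\|^2+2\|x'\|^2-14\le2$. Hence $x+x'=\pm r$ and
$\|x\|^2=\|x'\|^2=4$. This gives $\ip wr=0$, a contradiction. There are
\begin{equation}\label{eq:perfect}
1+240+2160=7^4
\end{equation}
vectors of norm at most $4$. So each coset contains exactly one of them,
which is its unique leader.

\emph{Cleanliness forces $c=7$.} By Lemma~\ref{lem:prim}, $c$ is odd and
$w$ is primitive. By Lemma~\ref{lem:layer}, some $x\in E_8\cap(z+W)$ has
norm $m\le\|z\|^2+\rho(K)^2$. Note that $m$ is even.

If $\Delta=3$, then $K\cong E_6$ and $\rho(K)^2=4/3$. So
$m\le(2c+4)/3$, and $x$ is equidistant from $0,w,w'$. By
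Lemma~\ref{lem:tie}, it is a tie if $4m-2\le3c$. This holds for
$c\ge11$. It also holds for $c=3,5,9$, where $m\le2,4,6$.

Now let $\Delta\ge4$, and let $j$ be the largest inner product of $w$
with a root. The Voronoi cell of $E_8$ is cut out by the roots, so it
contains $w/j$. As $\rho(E_8)=1$, we get $j^2\ge2c$, and hence
$\Delta\le4c-j^2\le2c$. By Lemma~\ref{lem:cov} and convexity in $\Delta$,
\begin{equation}\label{eq:m}
4m\le2c+\frac{2c\epsilon}\Delta+\frac{\Delta+29}4\le\frac{10c+33}4 .
\end{equation}
By Lemma~\ref{lem:tie}, $x$ is a tie unless $3m\ge2c+4$. For $c\ge19$,
\eqref{eq:m} excludes this. For $c=3,5,9,11,15,17$, it gives
$m\le2,4,6,8,10,12$, which excludes it as well. For $c=13$ we have
$j\ge6$, so $\Delta=4$ or $7\le\Delta\le16$. The first inequality in
\eqref{eq:m} then gives $4m<39$. Thus $m\le8$, and $x$ is again a tie.

\emph{Uniqueness for $c=7$.} Let $\sigma E_8$ be clean. The map $\sigma$
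induces an isometry of $E_8/2E_8$ with its quadratic form
$\|x\|^2/2\bmod2$. Every such isometry lifts to an automorphism of $E_8$
\cite{splag}. So we may assume that $\sigma x\equiv x\pmod{2E_8}$ for all
$x\in E_8$.

Let $r$ be a root and $w=\sigma r$. Since $8$ divides $\|w+r\|^2$, we
have $\ip wr\in\{0,\pm4\}$. If $\ip wr=0$, then $(w+r)/2$ is a tie by
Lemma~\ref{lem:tie}. Hence $\pm w=r+2r'$, where $r'$ is a root with
$\ip r{r'}=1$. Apply Lemma~\ref{lem:layer} to the copy of $A_2$ generated
by $r$ and $r'$, for which $\Delta=3$. It gives
$w'=\zeta w\in\Lambda_C$, where $\zeta$ is a rotation of this plane
through $60^\circ$.

The root $\sigma^{-1}w'$ is congruent to $\zeta r$ and has inner product
$1$ with $r$, so it equals $\zeta r$. Thus $\sigma$ acts on the plane as
multiplication by a complex number with real part $\pm2$. Since
$\sigma^T=7\sigma^{-1}$, we obtain $(\sigma+\sigma^T)r=\pm4r$. Roots with
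different signs here would be orthogonal. The root system is
irreducible, so the sign is the same for all roots.

Replacing $\sigma$ by $-\sigma$ if necessary, we have
$\sigma+\sigma^T=4$. Then $\omega=(\sigma-3)/2$ maps $E_8$ into itself,
is orthogonal, and satisfies $\omega^2+\omega+1=0$. The automorphisms
with this property form a single conjugacy class \cite{carter}.
\end{proof}

\begin{rem}
The decomposition \eqref{eq:perfect} is known in finite group theory,
where $240$ and $2160$ are the subdegrees of an affine group of rank
three \cite{liebeck}. Theorem~\ref{th:E8} shows that this coincidence
accounts for every clean similar pair based on $E_8$.
\end{rem}

\subsection{The Leech Lattice}

We need the following facts \cite{splag}.
\begin{itemize}
\item There are $196560$, $16773120$ and $398034000$ vectors of norm $4$,
$6$ and $8$. Those of norm $4$ and $6$ define the facets of the Voronoi
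cell.
\item In a nonzero class modulo $2\Lambda_{24}$, the vectors of norm at
most $8$ form either a pair $\pm v$ of norm $4$ or $6$, or a frame of
$48$ vectors of norm $8$. All frames are equivalent under automorphisms.
\item A minimal vector $v$ has inner product $2$ with $4600$ minimal
vectors, and inner product $1$ with $47104$. The projections of the
former on $v^\perp$ form a spherical $7$-design \cite{dgs}.
\item $\Theta_{\Lambda_{24}}(1)=1.7996\ldots<1.8$.
\end{itemize}

\begin{theorem}[Nonexistence for $\Lambda_{24}$]\label{th:Leech}
The Leech lattice has no proper clean similar sublattice.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prim}, we may assume that $c$ is odd and that $w$, of
norm $4c$, is primitive. We treat three ranges of $c$.

\emph{1) $c=3$ or $5$.} Suppose that $x$ has norm $c+3$ and is not a
leader. Then $\|x-v\|^2\le c+1$ for some nonzero $v\in\Lambda_C$. The
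vector $u=2x-v$ is nonzero, and $\|u\|^2\le4c+8-\|v\|^2$. So $v$ is a
minimal vector of $\Lambda_C$, and $u$ is a vector of norm at most $8$
congruent to $v$ modulo $2\Lambda_{24}$. There are thus at most
$48\cdot196560<10^7$ such $x$. Since
\[
16773120-10^7>3^{12},\qquad398034000-10^7>5^{12},
\]
there are more leaders than cosets.

\emph{2) $7\le c\le13$.} It suffices to find $u\in w+2\Lambda_{24}$ of
norm $12$ with $\ip uw=0$. Indeed, $(w+u)/2$ then has squared distance
$c+3$ from $0$ and $w$, and is a tie by Lemma~\ref{lem:tie}.

For any $u$ of norm $12$ in this class, $\xi=\ip uw/4$ is an integer,
because $8$ divides $\|u+w\|^2$. The polynomial
\[
f(\xi)=(\xi^2-1)(\xi^2-4)(\xi^2-9)=\xi^6-14\xi^4+49\xi^2-36
\]
is nonnegative at nonzero integers. So it suffices to choose $u$ at
random with $\mathbb Ef(\xi)<0$. Norms are constant modulo $4$ on a
class, so the class of $w$ has minimal norm $4$ or $8$.

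In the first case, let $v$ be a minimal vector in the class. Take
$u=2v'-v$, where $v'$ is uniform on the $4600$ minimal vectors with
$\ip v{v'}=2$. Let $s\le13$ be the norm of the projection of $w/2$ on
$v^\perp$. The design property gives $\mathbb E\xi^2=3s/23$,
$\mathbb E\xi^4=27s^2/575$ and $\mathbb E\xi^6=15s^3/575$. Hence
\[
575\,\mathbb Ef(\xi)=15s^3-378s^2+3675s-20700 .
\]
This cubic is increasing, and equals $-3852$ at $s=13$.

In the second case, use the standard coordinates in which the class
contains $(8,0^{23})/\sqrt8$. Since $\|w\|^2\equiv4\pmod8$, we have
$w=2(z_1,\dots,z_{24})/\sqrt8$, where the $z_i$ are odd and
$\sum_iz_i^2=8c$. The class contains
$u=2(\varepsilon_1,\dots,\varepsilon_{24})/\sqrt8$ for every sign pattern
$\varepsilon$ given by a Golay codeword. Choose the codeword uniformly.
The dual distance is $8$, so any seven signs are independent and
uniform.

Here $\xi=\sum_i\varepsilon_iz_i/8$. Put $s=c/8$ and
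$s_j=\sum_i(z_i/8)^j$. Then $\mathbb E\xi^2=s$,
$\mathbb E\xi^4=3s^2-2s_4$ and $\mathbb E\xi^6=15s^3-30ss_4+16s_6$. We have
$s_4\le s^2$. Since every $z_i$ is odd, we also have
$s_6\le(s-\frac{23}{64})s_4$. Therefore
\[
\mathbb Ef(\xi)\le15s^3-42s^2+49s-36+s^2\max\{0,\,22.25-14s\}.
\]
For $c=7,9,11,13$, the right side is less than $-7,-4,-3,-2$,
respectively.

\emph{3) $c\ge15$.} Put $t=(c+2)/10$ and $K=\Lambda_{24}\cap w^\perp$. By
unimodularity, the hyperplane $\ip xw=2c$ contains fine points. Draw one
of them, $x=w/2+y$, with $y$ distributed as in Lemma~\ref{lem:gauss}.

Call $k=Pa\in K^*$ \emph{odd} or \emph{even} according to the parity of
$\ip aw$. Let $S_0(t)$ and $S_1(t)$ be the contributions of the even and
odd vectors to $\Theta_{K^*}(t)$. The cosine in Lemma~\ref{lem:gauss} is
$(-1)^{\ip aw}$, so $\Gamma=(S_0+S_1)/(S_0-S_1)$. We claim that
\begin{equation}\label{eq:odd}
S_1(t)<3/4 .
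\end{equation}
Since $S_0\ge1$, this gives $\Gamma<7$.

The denominator of $\Gamma$ is positive for every value of the
parameter. Together with Poisson summation, this shows that
\begin{equation}\label{eq:S1}
S_1(1)\le\tfrac12\Theta_{K^*}(1)=\sqrt c\,\Theta_K(1)<1.8\sqrt c .
\end{equation}
By \eqref{eq:blich}, applied to the fine lattice,
$\sum_{a\in\Lambda_{24}}(2-\|a-p\|^2)_+\le2$ for every $p$. Integrating
along the segment from $0$ to $w$ gives
\begin{equation}\label{eq:cyl}
\sum_{k\in K^*}\int_{\mathbb R}(2-\|k\|^2-s^2)_+\,ds\le4\sqrt c .
\end{equation}
For $0<r<2$ and $q\ge r$, we have
\[
e^{-\pi tq}-e^{-2\pi(t-1)}e^{-\pi q}\le\frac{e^{-\pi tr}}{2-r}\,(2-q)_+ ,
\]
because the left side is convex on $[r,2]$ and nonpositive for $q\ge2$.
Substitute $q=\|k\|^2+s^2$, integrate over $s$, and use \eqref{eq:S1} and
\eqref{eq:cyl}. The odd vectors of norm at least $r$ then contribute at
most
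\[
T(r)=\sqrt{ct}\,\Bigl(1.8\,e^{-2\pi(t-1)}+\frac{4e^{-\pi tr}}{2-r}\Bigr)
\]
to $S_1(t)$. Take $r=32/23$ or $r=\sqrt{8/c}$. For $c\ge15$, the
derivatives of $2\pi t$ and $\pi tr$ with respect to $c$ exceed $1/c$,
while that of $\ln\sqrt{ct}$ is below $1/c$. So $T$ is largest at $c=15$,
which yields
\[
T(32/23)<0.132,\qquad T(\sqrt{8/c})<0.44 .
\]

Let $k_1=Pa$ be a shortest odd vector, and put
$\delta=4c\|k_1\|^2=4c\|a\|^2-\ip aw^2$. Then $\delta\equiv7\pmod8$, and
$\delta\ge12$ by \eqref{eq:herm}. The odd vectors parallel to $k_1$ are
its odd multiples. They contribute at most
$U(\delta)=\sum_{j\in2\Z+1}e^{-\pi\delta j^2/40}$. Any other odd vector
$k$ satisfies $\delta\|k\|^2\ge32$, by \eqref{eq:herm} in rank $3$. As
$\|k\|\ge\|k_1\|$, it also satisfies $\|k\|^2\ge\sqrt{8/c}$. Consequently,
\[
S_1(t)\le
\begin{cases}
U(15)+T(32/23)<0.616+0.132,&\delta\in\{15,23\},\\
U(31)+T(\sqrt{8/c})<0.18+0.44,&\delta\ge31 .
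\end{cases}
\]
This proves \eqref{eq:odd}.

If $x$ is not a tie, it lies outside the coarse Voronoi cell of $0$. Then
$\ip xv\ge\|v\|^2/2+1$ for some $v\in\Lambda_C\setminus\{\pm w\}$ with
$\|v\|^2=\alpha c$ and $\alpha\in\{4,6\}$. Write $\ip vw=\beta c$, where
$\beta$ is an integer and $|\beta|\le\alpha/2$. The inequality becomes
$\ip y{Pv}\ge h$, with $h=(\alpha-\beta)c/2+1$ and
$\|Pv\|^2=(\alpha-\beta^2/4)c$. The ratio $h^2/\|Pv\|^2$ is at least
\begin{itemize}
\item $(c+2)/3$ for the $4600$ vectors with $(\alpha,\beta)=(4,2)$;
\item $3c/5$ for the $2\cdot47104$ vectors with $(\alpha,\beta)=(4,1)$ or
$(6,3)$, these two types being exchanged by $v\mapsto w-v$;
\item $4c/5$ for the others, of which there are fewer than
$1.7\cdot10^7$.
\end{itemize}
We have $c/t\ge150/17$. By Lemma~\ref{lem:gauss}, the probability that
$x$ is not a tie is at most
\[
7\bigl(4600\,e^{-10\pi/3}+94208\,e^{-90\pi/17}
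+1.7\cdot10^7e^{-120\pi/17}\bigr)<7\cdot0.141<1 .
\]
Hence a tie exists.
\end{proof}

\section{Conclusions}

We have determined the clean similar sublattices of $D_4$, $E_8$ and
$\Lambda_{24}$, and bounded their rate for every even unimodular
lattice. The clean design of \cite{ling} extends to $D_4$ at infinitely
many rates, to $E_8$ at one rate, and not at all to $\Lambda_{24}$. At
every other positive rate, a similar pair based on one of these lattices
has cosets with several leaders.

Several questions remain. First, we do not know whether the rate in
Theorem~\ref{th:gen} is bounded by an absolute constant. Second, the only
even unimodular lattices that we know to have a proper clean similar
sublattice are the orthogonal sums of copies of $E_8$, and there may be
no others. Finally, it would be useful to quantify the effect of ties on
the Wyner-Ziv distortion at low rates.

\begin{thebibliography}{12}

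\bibitem{zamir02}
R.~Zamir, S.~Shamai, and U.~Erez, ``Nested linear/lattice codes for
structured multiterminal binning,'' \emph{IEEE Trans. Inform. Theory},
vol.~48, pp.~1250--1276, 2002.

\bibitem{liu06}
Z.~Liu, S.~Cheng, A.~D. Liveris, and Z.~Xiong, ``Slepian-Wolf coded
nested lattice quantization for Wyner-Ziv coding: High-rate performance
analysis and code design,'' \emph{IEEE Trans. Inform. Theory}, vol.~52,
pp.~4358--4379, 2006.

\bibitem{ling}
C.~Ling, S.~Gao, and J.-C. Belfiore, ``Wyner-Ziv coding based on
multidimensional nested lattices,'' arXiv:1111.1347, 2011.

\bibitem{diggavi02}
S.~N. Diggavi, N.~J.~A. Sloane, and V.~A. Vaishampayan, ``Asymmetric
multiple description lattice vector quantizers,'' \emph{IEEE Trans.
Inform. Theory}, vol.~48, pp.~174--191, 2002.

\bibitem{conway99}
J.~H. Conway, E.~M. Rains, and N.~J.~A. Sloane, ``On the existence of
similar sublattices,'' \emph{Canad. J. Math.}, vol.~51, pp.~1300--1306,
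1999.

\bibitem{splag}
J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and
Groups}, 3rd ed. Springer-Verlag, 1998.

\bibitem{ban}
W.~Banaszczyk, ``Inequalities for convex bodies and polar reciprocal
lattices in $\mathbb R^n$,'' \emph{Discrete Comput. Geom.}, vol.~13,
pp.~217--231, 1995.

\bibitem{mr}
D.~Micciancio and O.~Regev, ``Worst-case to average-case reductions based
on Gaussian measures,'' \emph{SIAM J. Comput.}, vol.~37, pp.~267--302,
2007.

\bibitem{rs}
O.~Regev and N.~Stephens-Davidowitz, ``A simple proof of a reverse
Minkowski theorem for integral lattices,'' arXiv:2306.03697, 2023.

\bibitem{carter}
R.~W. Carter, ``Conjugacy classes in the Weyl group,'' \emph{Compositio
Math.}, vol.~25, pp.~1--59, 1972.

\bibitem{liebeck}
M.~W. Liebeck, ``The affine permutation groups of rank three,''
\emph{Proc. London Math. Soc.}, vol.~54, pp.~477--516, 1987.

\bibitem{dgs}
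P.~Delsarte, J.-M. Goethals, and J.~J. Seidel, ``Spherical codes and
designs,'' \emph{Geom. Dedicata}, vol.~6, pp.~363--388, 1977.

\end{thebibliography}

\end{document}
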